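# How Many Diagonal Gaussians Does Variational Inference Need for a Wide, Deep Bayesian Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of diagonal Gaussians are used in variational inference (VI) in the hope that extra components make up for missing correlations. We determine how many components $K$ this takes for Bayesian neural networks with $L\ge2$ hidden layers of width $N\to\infty$. The data are fixed, the prior is standard Gaussian, the activation is monotone and Lipschitz, and only the first layer may have biases.

Let $\alpha_2=2/3$, $\alpha_3=3/4$, and $\alpha_L=1$ for $L\ge4$. If $\log K=o(N^{\alpha_L})$, then under the optimal mixture, differences between outputs at inputs of equal norm keep their prior law. For odd activations the whole predictive reverts to the prior. A two-point dataset shows that these exponents are sharp.

In Gaussian regression, the posterior can be approximated when $\log K\gg N^2$ and cannot when $\log K\ll N^2$. For regression with a bounded odd activation, there is an intermediate phase with the exact posterior mean and the prior covariance. With two hidden layers, this phase covers $N^{3/2}\ll\log K\ll N^2$.

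## 1 Introduction

The posterior of a Bayesian neural network (BNN) is intractable, so VI replaces it with the member of a tractable family that maximizes the evidence lower bound (ELBO). Diagonal Gaussians are the usual choice because their cost is linear in the number of weights. They cannot express dependence between weights, and for wide networks with odd activations the optimal one ignores the data (Coker et al., 2022).

Mixtures are a natural remedy (Lin et al., 2019; Lambert et al., 2022; Rønning et al., 2024). Nguyen et al. (2025) fit a mixing distribution over variational parameters by a preconditioned Wasserstein gradient flow and apply it to BNNs. They keep the components diagonal, arguing that a mixture can represent correlations that one component misses. Depth has been proposed as a second remedy (Farquhar et al., 2020).

This raises a question that comes before any convergence analysis: when both remedies are used, how many components does the best mixture need? We answer it for networks with at least two hidden layers, in the limit of large width with fixed data. The model is given in Section 2.2 and the assumptions in Section 3. Our contributions are as follows.

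First, we find *the threshold for responding to the data*, apart from a radial shift of the output. The required $\log K$ is $N^{2/3}$ for two hidden layers and $N^{3/4}$ for three. The pattern then breaks: the threshold is $N$ at every depth from four on.

Second, we find *the threshold for recovering the posterior* in regression, which is $\log K\asymp N^2$. Below it, the predictive covariance can fall below the prior covariance by at most one fixed rank-one term.

Third, for regression with a bounded odd activation, we exhibit *a phase with the correct mean and the prior covariance* at every depth $L\ge2$. For $L=2$, the threshold for reaching the ELBO of this phase is $\log K\asymp N^{3/2}$.

The lower bounds apply to every mixture whose ELBO stays bounded below, so no choice of optimizer avoids them.

## 2 Related Work

This section sets up mixture VI and wide BNNs, and then compares our results with the closest earlier ones.

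### 2.1 VI with Mixtures

Let $p$ be a prior on $\theta\in\mathbb R^P$, let $\ell$ be a negative log-likelihood, and let $\pi=p\,e^{-\ell}/Z$ be the posterior. The negated ELBO is
$$\mathcal L(q)=\mathrm{KL}(q,p)+\mathbb E_q\ell=\mathrm{KL}(q,\pi)-\log Z. \tag{1}$$
Let $q_\lambda$ be a diagonal Gaussian with parameter $\lambda$, and write $q_\rho=\int q_\lambda\,d\rho(\lambda)$. The family $\mathcal Q_K$ consists of all $q_\rho$ for which $\rho$ has at most $K$ atoms. Their weights are unrestricted.

Jaakkola and Jordan (1998) observed that mixing gains at most $\log K$ nats:
$$\int\mathrm{KL}(q_\lambda,p)\,d\rho(\lambda)=\mathrm{KL}(q_\rho,p)+I(\lambda;\theta)\le \mathrm{KL}(q_\rho,p)+\log K. \tag{2}$$
In the other direction, the soft-covering method approximates an infinite mixture by sampling its components (Wyner, 1975; Hayashi, 2006). Huix et al. (2024) obtain approximation error $O(\log K/K)$ when the target is a fixed infinite Gaussian mixture.

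### 2.2 Wide Bayesian Neural Networks

For $x\in\mathbb R^d\setminus\{0\}$, define
$$z^1=W^1x,\qquad h^l=\phi(z^l),\qquad z^l=\frac{W^lh^{l-1}}{\sqrt N}\ \ (2\le l\le L),\qquad f(x)=\frac{a\cdot h^L}{\sqrt N}.$$
Every hidden layer has $N$ units. A constant input coordinate provides first-layer biases. The vector $\theta=(W^1,\dots,W^L,a)$ has $P=(L-1)N^2+(d+1)N$ entries, and $p=\mathcal N(0,I_P)$. The likelihood depends on $F=(f(x_1),\dots,f(x_n))$.

Set $\Gamma^0(x,x')=x\cdot x'$ and
$$\Gamma^l(x,x')=\mathbb E\,\phi(g^l(x))\phi(g^l(x')),\qquad g^l\sim\mathrm{GP}(0,\Gamma^{l-1}).$$
Under the prior, $f$ converges to $\mathrm{GP}(0,\Gamma)$ with $\Gamma=\Gamma^L$ (Neal, 1996; Matthews et al., 2018). Under the posterior, it converges to the corresponding GP posterior (Hron et al., 2020). Convergence of $f$ always refers to finite-dimensional laws. We also write
$$\bar\phi(x)=\mathbb E\,\phi(g^L(x)),\qquad \Gamma^\circ(x,x')=\Gamma(x,x')-\bar\phi(x)\bar\phi(x').$$
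The function $\bar\phi$ depends only on $|x|$, and it vanishes when $\phi$ is odd.

### 2.3 Variational Families for BNNs

Foong et al. (2020) show that diagonal Gaussians on networks with two hidden layers can approximate arbitrary predictive means and variances. This does not say whether the ELBO selects such distributions.

The closest work is Coker et al. (2022), who treat $K=1$ and odd activations. They bound the predictive mean by a multiple of $N^{-1/2}\mathrm{KL}(q,p)^{(L+1)/2}$ for large KL. For linear networks they obtain the order $N^{-L/2}\mathrm{KL}(q,p)^{(L+1)/2}$. Zhang and Randrianarisoa (2026) study the effect of tempering in linear networks.

Our layerwise estimates follow the idea of Coker et al. that the KL divergence controls the norms of the weight means. Combined with (2), their linear calculation suggests the threshold $\log K\asymp N^{L/(L+1)}$. This prediction fails from $L=4$ on, because the mixture as a whole must also stay at bounded KL divergence from the prior. Exploiting this second constraint is the main new step in our lower bounds.

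## 3 Main Results

Throughout, $L\ge2$ and the data are fixed, and $K=K_N$. All results use the following assumptions.

**(A1)** The activation $\phi$ is 1-Lipschitz, nondecreasing and nonconstant.

**(A2)** The loss satisfies $\ell\ge0$ and $|\ell(F)-\ell(F')|\le C(1+|F|+|F'|)|F-F'|$.

These cover ReLU and tanh. They also cover logistic classification and *Gaussian regression*, where $\ell(F)=|F-\mathbf t|^2/(2\nu)$ with labels $\mathbf t$ and $\nu>0$.

We call a sequence $q_N\in\mathcal Q_{K_N}$ *admissible* if $\sup_N\mathcal L(q_N)<\infty$. We call it *near-optimal* if $\mathcal L(q_N)\le\inf_{\mathcal Q_{K_N}}\mathcal L+o(1)$. The prior is admissible, so near-optimal sequences are admissible.

### 3.1 The Threshold for Responding to the Data

A *contrast* is a difference $f(x)-f(x')$ with $|x|=|x'|$. Define
$$\alpha_2=\tfrac23,\qquad\alpha_3=\tfrac34,\qquad\alpha_L=1\quad(L\ge4).$$

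**Theorem 1** (Onset of learning). *Assume (A1) and (A2).*

*(a) Let $\log K=o(N^{\alpha_L})$. Under any admissible sequence, every finite family of contrasts converges to its law under $\mathrm{GP}(0,\Gamma)$. If $\phi$ is odd, then $f$ itself converges to $\mathrm{GP}(0,\Gamma)$.*

*(b) There are constants $C,c>0$ and a Gaussian regression dataset with inputs $\pm e_1$ such that, whenever $\log K\ge CN^{\alpha_L}$, every near-optimal sequence satisfies*
$$\liminf_N\mathbb E_{q_N}[f(e_1)-f(-e_1)]\ge c.$$

Appendix B contains the proof. For ReLU, homogeneity makes $f(x)/|x|-f(x')/|x'|$ a contrast for every pair of inputs.

**Remark 1.** The change at depth four has a simple cause. A component passes a signal through a layer by giving its pre-activations a nonzero conditional mean $y$. This raises $|z^l|^2$ by about $|y|^2$, whereas the prior fluctuations of $|z^l|^2$ have order $\sqrt N$. When $\log K=o(N)$, the variances of an $N\times N$ matrix cannot offset the increase, so $|y|=O(N^{1/4})$.

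The same cap applies to the signal passed backward from the output weights. The two caps exactly cancel the output scaling $N^{-1/2}$. For $L\ge4$, another weight matrix lies between the two signals and contributes a factor $\sqrt{(\log K)/N}$.

### 3.2 The Threshold for Recovering the Posterior

**Theorem 2** (Uncertainty). *Assume (A1) and (A2).*

*(a) Let $\log K=o(N^2)$. Under any admissible sequence, the finite-dimensional laws of $f$ are tight. Each subsequential limit is the law of $Y+G$, where $G\sim\mathrm{GP}(0,\Gamma^\circ)$ is independent of $Y$. For every Gaussian regression dataset,*
$$\liminf_N\ \inf_{q\in\mathcal Q_K}\mathrm{KL}(q,\pi)>0.$$

*(b) If $(\log K)/N^2\to\infty$, then $\inf_{q\in\mathcal Q_K}\mathrm{KL}(q,\pi)\to0$.*

We prove this in Appendix C. In case (a), every contrast keeps at least its prior variance, however small the observation noise is. For odd $\phi$ the same holds for every output.

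### 3.3 An Intermediate Phase

Here we add one assumption.

**(A3)** The activation is odd and bounded, and the problem is Gaussian regression.

Let $\mathbf\Gamma$ be the Gram matrix of $\Gamma$ on the training inputs, and put
$$\mathbf r=(\mathbf\Gamma+\nu I)^{-1}\mathbf t,\qquad m^*(x)=\sum_jr_j\Gamma(x,x_j),\qquad J=\frac{\mathbf t\cdot\mathbf r}{2}+\frac{\operatorname{tr}\mathbf\Gamma}{2\nu}.$$
Thus $m^*$ is the exact GP posterior mean.

**Theorem 3** (Correct mean, prior covariance). *Assume (A1)–(A3).*

*(a) There is a sequence $s_N=o(N^2)$ such that, if $s_N\le\log K=o(N^2)$, then $\inf_{\mathcal Q_K}\mathcal L\to J$ and $f$ converges to $\mathrm{GP}(m^*,\Gamma)$ under every near-optimal sequence. For $L=2$, this holds whenever $N^{3/2}\ll\log K\ll N^2$.*

*(b) If $\mathbf\Gamma\mathbf r\ne0$ and $\log K=o(N^{3/2})$, then $\liminf_N\inf_{\mathcal Q_K}\mathcal L>J$.*

The proof is in Appendix D.

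**Remark 2.** Theorems 1(a) and 2(a) apply to GFlowVI and NGFlowVI (Nguyen et al., 2025), with any preconditioner, weight update and running time. The only requirement is that the output has a negated ELBO at most a constant above that of the prior.

## 4 An Example

Take $L=2$, $\phi=\tanh$ and one observation $(x,t)$, and write $k=\Gamma(x,x)$. The theorems give the following limits for near-optimal mixtures.

| Number of components | Law of $f(x)$ | Negated ELBO |
|---|---|---|
| $\log K\ll N^{2/3}$ | $\mathcal N(0,k)$ | $\frac{t^2}{2\nu}+\frac{k}{2\nu}$ |
| $N^{3/2}\ll\log K\ll N^2$ | $\mathcal N\big(\frac{kt}{k+\nu},k\big)$ | $\frac{t^2}{2(k+\nu)}+\frac{k}{2\nu}$ |
| $N^2\ll\log K$ | $\mathcal N\big(\frac{kt}{k+\nu},\frac{k\nu}{k+\nu}\big)$ | $\frac{t^2}{2(k+\nu)}+\frac12\log(1+\frac k\nu)$ |

In the middle row, the squared error of the predictive mean is the same as under exact inference. The predictive variance has not contracted at all.

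## 5 Conclusions

For the deep networks studied here, mixtures of diagonal Gaussians do recover the regression posterior, but the threshold for $\log K$ is the number of weights. The threshold for any response in the contrasts is $N^{2/3}$, $N^{3/4}$ or $N$, depending on depth.

The results are asymptotic in width with fixed data, and they exclude biases after the first layer. They therefore do not contradict the gains reported for small networks. Sharpness in Theorem 1 is shown for one dataset, and Theorem 3(b) concerns the ELBO rather than the predictive mean itself. The exact start of the intermediate phase for $L\ge3$ remains open.

## Appendix A: Auxiliary Results

Constants do not depend on $N$. Write $R=1+\log K$ and $\kappa_l(x)=\Gamma^{l-1}(x,x)$. The latter is positive and depends only on $|x|$. The symbols $\eta,\eta_i$ denote independent standard normals.

**Facts about the prior.** Given the previous layer, the units of a layer are i.i.d. Induction on $l$ gives the following for fixed inputs:

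- All moments of $h_i^l(x)$ and $f(x)$ are bounded.
- In probability, $h^l(x)\cdot h^l(x')/N\to\Gamma^l(x,x')$ and $\sum_ih_i^L(x)/N\to\bar\phi(x)$.
- For $l\ge2$, $|h^{l-1}(x)|^2/N=\kappa_l(x)+O_P(N^{-1/2})$. This uses the smoothness of $v\mapsto\mathbb E\phi(\sqrt v\eta)^2$ on $(0,\infty)$.

Suppose $\theta,\theta'\sim p$ are jointly Gaussian with cross-covariance $\tau I$. Then
$$\mathbb E(h_i^l(x;\theta)-h_i^l(x;\theta'))^2+\mathbb E(f(x;\theta)-f(x;\theta'))^2\le C(1-\tau). \tag{3}$$
This also follows by induction. Given the previous layers $h,h'$, the two pre-activations have mean squared difference $(|h-h'|^2+2(1-\tau)h\cdot h')/N$.

**Transfer from the prior.** If $\mathrm{KL}(q,p)\le C$, data processing gives
$$q(E)\le\frac{C+\log2}{\log(1/p(E))}$$
for every event $E$. Hence every $O_P$ or $o_P$ statement about a function of $\theta$ passes from $p$ to any admissible sequence.

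**Gaussian smoothing.** Let $\Phi(y,v)=\mathbb E\phi(y+\sqrt v\eta)$. Then $|\Phi_y|\le1$, and $\Phi_y(0,v)>0$ for $v>0$. Gaussian integration by parts shows that $\Phi_v,\Phi_{yy},\Phi_{yv}$ are bounded on $\{v\ge v_0\}$ for each $v_0>0$.

**Lemma 4.** *An admissible $q_N$ is the law of $\theta=m+\sigma\odot\xi$, where $\xi\sim p$ is independent of $\lambda=(m,\sigma)$, all entries of $\sigma$ lie in $(0,2]$, and*
$$\mathbb E(|m|^2+|\sigma-1|^2)\le CR.$$

*Proof.* In one dimension, $2\mathrm{KL}(\mathcal N(m,\sigma^2),\mathcal N(0,1))\ge m^2+(\sigma-1)^2$. So (2) gives the bound without the restriction $\sigma\le2$. Wherever $\sigma>2$, add an independent $\mathcal N(0,\sigma^2-4)$ variable to $m$ and replace $\sigma$ by $2$. The law of $\theta$ is unchanged. The bound at most doubles, since $\sigma^2-3\le2(\sigma-1)^2$. ∎

For admissible sequences we always use this representation, and $M^l$ denotes the mean of $W^l$ given $\lambda$.

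**Lemma 5.** *Consider an admissible sequence. Let $W=M+\sigma\odot\xi$ be one of $W^2,\dots,W^L$ or its transpose. Let $h,w\in\mathbb R^N$ be functions of the other layers, with $w_i\ge1$ and $\sum_i(h_i^4+w_i^4)=O_P(N)$. Put*
$$y=\frac{Mh}{\sqrt N},\qquad v_i=\frac1N\sum_j\sigma_{ij}^2h_j^2,\qquad\hat v=\frac{|h|^2}N.$$
*Then*
$$\sum_i(v_i-\hat v)^2=O_P(R/N),\qquad\sum_iw_iy_i^2=O_P(\sqrt N+\sqrt R).$$

*Proof.* The first claim follows from Cauchy–Schwarz, Lemma 4 and $|\sigma^2-1|\le3|\sigma-1|$.

For the second, let $z=Wh/\sqrt N$ and $T=N^{-1/2}\sum_iw_i(z_i^2-\hat v)$. Under $p$, given the other layers, $T$ is centered with variance $2\hat v^2|w|^2/N$. Thus $T=O_P(1)$ under $p$, and by transfer under $q_N$.

Under $q_N$, given $\lambda$ and the other layers, $z_i=y_i+\sqrt{v_i}\eta_i$. Therefore
$$\sqrt N\,T=\sum_iw_iy_i^2+\sum_iw_i(v_i-\hat v)+2\sum_iw_iy_i\sqrt{v_i}\,\eta_i+\sum_iw_iv_i(\eta_i^2-1). \tag{4}$$
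Call the first sum $H$. The second is $O_P(\sqrt R)$ by the first claim. We have $v_i\le4\hat v$ and $\max_iw_i=O_P(N^{1/4})$. Computing conditional variances shows that the third sum is $O_P(N^{1/8}\sqrt H)$ and the fourth is $O_P(\sqrt N)$. Solving for $H$ proves the claim. ∎

Let $\mathcal F$ be generated by $\lambda$ and all layers except $W^L$.

**Lemma 6.** *Consider an admissible sequence with $R=o(N^2)$, and let $\psi$ be Lipschitz. Put*
$$S(x)=N^{-1/2}\sum_i\tilde a_i\psi(z_i^L(x)),$$
*where $\tilde a=a$ or $\tilde a=\operatorname{sign}(a)$. On any finite set of inputs, the conditional characteristic function of $S-\mathbb E[S|\mathcal F]$ given $\mathcal F$ converges in probability to that of a centered Gaussian with covariance $\operatorname{Cov}(\psi(g^L(x)),\psi(g^L(x')))$.*

*Proof.* Fix $x$ and use Lemma 5 with $W=W^L$, $h=h^{L-1}(x)$ and $w_i=1$. Let $z^0=\xi h/\sqrt N$. Then
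$$V_i:=\operatorname{Var}\big(\psi(z_i^L)-\psi(z_i^0)\,\big|\,\mathcal F\big)\le C\min(\hat v,\ y_i^2+e_i),\qquad e_i=\frac1N\sum_j(\sigma_{ij}-1)^2h_j^2.$$
Lemma 5 gives $|y|^2=o_P(N)$. Cauchy–Schwarz and $|\sigma_{ij}-1|\le1$ give $\sum_ie_i=O_P(\sqrt R)=o_P(N)$. Hence $\sum_iV_i^2=o_P(N)$, and
$$\frac1N\sum_i\tilde a_i^2V_i\le\Big(\frac1N\sum_i\tilde a_i^4\Big)^{1/2}\Big(\frac1N\sum_iV_i^2\Big)^{1/2}=o_P(1).$$
So replacing $z^L$ by $z^0$ changes $S-\mathbb E[S|\mathcal F]$ by $o_P(1)$.

Given $\mathcal F$, the vectors $(z_i^0(x))_x$ are i.i.d. centered Gaussians. By transfer, their covariance tends to $\Gamma^{L-1}$, while $|\tilde a|^2/N\to1$ and $\sum_i\tilde a_i^4/N^2\to0$. Lyapunov's central limit theorem completes the proof. ∎

The constructions use the following form of soft covering.

**Lemma 7.** *Let $B=\iint q_\lambda^2/p\;d\theta\,d\rho(\lambda)$. Then $\inf_{\mathcal Q_K}\mathcal L\le\mathcal L(q_\rho)+\sqrt{B/K}$.*

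*Proof.* Draw $\lambda_1,\dots,\lambda_K$ independently from $\rho$, and let $\hat q=K^{-1}\sum_kq_{\lambda_k}$. The expected loss is linear in $\hat q$. By symmetry and Jensen's inequality over $\lambda_2,\dots,\lambda_K$,
$$\mathbb E\mathcal L(\hat q)-\mathcal L(q_\rho)\le\mathbb E\int q_\lambda\log\Big(1+\frac{q_\lambda}{Kq_\rho}\Big).$$
Using $\log(1+u)\le\sqrt u$ and then Cauchy–Schwarz twice, the right side is at most
$$K^{-1/2}\int q_\rho^{-1/2}\,\mathbb Eq_\lambda^{3/2}\le K^{-1/2}\int(\mathbb Eq_\lambda^2)^{1/2}\le\sqrt{B/K}.\qquad∎$$

To compute $B$ we use Mehler's formula. For $0\le\epsilon<1$,
$$k_\epsilon(s,s'):=\int\frac{\mathcal N(\sqrt\epsilon s,1-\epsilon)\,\mathcal N(\sqrt\epsilon s',1-\epsilon)}{\mathcal N(0,1)}=\frac{1}{\sqrt{1-\epsilon^2}}\exp\frac{2\epsilon ss'-\epsilon^2(s^2+s'^2)}{2(1-\epsilon^2)}. \tag{5}$$
In particular, $\mathbb Ek_\epsilon(\eta,\eta)=1/(1-\epsilon)$.

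## Appendix B: Proof of Theorem 1

### Part (a)

Fix $x,x'$ with $|x|=|x'|$, and let $\Delta$ denote the difference between values at $x$ and $x'$. Note that $R=o(N)$.

For $l\ge2$, apply Lemma 5 with $W=W^l$, $h=h^{l-1}$ and $w_i=1+a_i^2$. At both inputs,
$$\sum_i(1+a_i^2)(y_i^l)^2=O_P(\sqrt N),\qquad\sum_i(v_i^l-\hat v^l)^2=o_P(1),\qquad\hat v^l=\kappa_l+O_P(N^{-1/2}). \tag{6}$$
In particular, $\sum_i(v_i^l-\kappa_l)^2=O_P(1)$ and $\max_i|v_i^l-\kappa_l|=o_P(1)$. The derivative bounds on $\Phi$ therefore apply with probability tending to one.

**Step 1: propagation.** Let $A$ be any matrix with $N$ columns that is determined by $(\lambda,a)$. We claim that
$$|A\Delta h^1|=O_P(\|A\|_F\sqrt R),\qquad|A\Delta h^l|=O_P\big(\|A\|_F(1+|\Delta y^l|)\big)\quad(l\ge2). \tag{7}$$

For $l=1$, Lemma 4 gives $\|W^1-\xi^1\|_F=O_P(\sqrt R)$. So $\Delta h^1$ is within $O_P(\sqrt R)$ of $\phi(\xi^1x)-\phi(\xi^1x')$. This last vector is independent of $A$ and has i.i.d. coordinates, which are centered because $|x|=|x'|$.

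For $l\ge2$, condition on $\lambda$, $a$ and the lower layers. The coordinates of $\Delta h^l$ are independent, and their variances are uniformly $O_P(1)$. Their means are $\Delta\Phi(y_i^l,v_i^l)$. By (6), the vector of means has norm at most $|\Delta y^l|+O_P(1)$. This proves (7).

Now take $A=M^l/\sqrt N$, for which $\|A\|_F=O_P(\sqrt{R/N})$. Since $|\Delta y^{l-1}|=O_P(N^{1/4})$ for $l\ge3$ by (6), we obtain
$$|\Delta y^2|=O_P(R/\sqrt N),\qquad|\Delta y^l|=o_P(N^{1/4})\quad(l\ge3). \tag{8}$$
Thus $|\Delta y^L|=o_P(N^{1/4})$ at every depth, including $L=2$, where $R=o(N^{2/3})$.

**Step 2: linearization.** Drop the layer index $L$ and put
$$Y(x)=\mathbb E[f(x)|\mathcal F]=N^{-1/2}\sum_ia_i\Phi(y_i,v_i).$$
Since $|a|=O_P(\sqrt N)$, replacing $v_i$ by $\hat v$ changes $Y$ by $o_P(1)$. Next,
$$\Phi(y_i,\hat v)-\Phi(y_i,\kappa)=\Phi(0,\hat v)-\Phi(0,\kappa)+O(|y_i||\hat v-\kappa|).$$
By transfer, $\sum_ia_i=O_P(\sqrt N)$. So replacing $\hat v$ by $\kappa$ changes $Y$ by at most
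$$CN^{-1/2}|\hat v-\kappa|\Big(\Big|\sum_ia_i\Big|+|a||y|\Big)=O_P(N^{-1/4}).$$
Finally, with $c=\Phi_y(0,\kappa)$,
$$\Delta\Phi(y_i,\kappa)=c\,\Delta y_i+O\big((|y_i(x)|+|y_i(x')|)|\Delta y_i|\big).$$
By Cauchy–Schwarz and (6), the remainder contributes $N^{-1/2}O_P(N^{1/4})|\Delta y|=o_P(1)$. Hence
$$\Delta Y=cN^{-1/2}\,b\cdot\Delta h^{L-1}+o_P(1),\qquad b=(M^L)^\top a/\sqrt N.$$

**Step 3: the backward signal.** Since $|a-\xi^a|=O_P(\sqrt R)$ and $\xi^a$ is independent of $M^L$, we have $|b|=O_P(R/\sqrt N)$. Lemma 5 with $W=(W^L)^\top$ and $h=a$ also gives $|b|=O_P(N^{1/4})$.

Apply (7) with $A=b^\top$, and then (8). Use the first bound on $b$ for $L=2,3$ and the second for $L\ge4$:
$$N^{-1/2}|b\cdot\Delta h^{L-1}|=\begin{cases}O_P(R^{3/2}/N),&L=2,\\ O_P(R/N+R^2/N^{3/2}),&L=3,\\ N^{-1/2}\,O_P(N^{1/4})\,o_P(N^{1/4}),&L\ge4.\end{cases}$$
Each expression is $o_P(1)$, so $\Delta Y\to0$ in probability.

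By Lemma 6, any finite family of contrasts converges to the contrasts of $\mathrm{GP}(0,\Gamma^\circ)$. These have the same law as the contrasts of $\mathrm{GP}(0,\Gamma)$, because $\bar\phi$ is radial. If $\phi$ is odd, then $2f(x)=f(x)-f(-x)$ is itself a contrast. ∎

### Part (b)

We plant a chain of rank-one signals and bound its divergence from the prior by the second-moment method, as is done for spiked matrices (Perry et al., 2018). Set
$$(\epsilon_0,\epsilon)=\begin{cases}(N^{-1/3},N^{-1/3}),&L=2,\\(N^{-1/4},N^{-1/4}),&L=3,\\(N^{-1/2},1/4),&L\ge4.\end{cases}$$
Let $\rho$ draw $u^1,\dots,u^L$ independently and uniformly from $\{\pm1\}^N$. In the component $q_u$, take
$$W^1_{i1}\sim\mathcal N(\sqrt{\epsilon_0}u_i^1,1-\epsilon_0),\qquad a_i\sim\mathcal N(\sqrt{\epsilon_0}u_i^L,1-\epsilon_0),$$
$$W^l_{ij}\sim\mathcal N(\sqrt{\epsilon/N}\,u_i^lu_j^{l-1},1)\qquad(2\le l\le L).$$
The remaining weights follow the prior.

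**Divergence from the prior.** With $X_l=u^l\cdot u'^l/\sqrt N$,
$$\int\frac{q_uq_{u'}}p=\exp\Big(\epsilon\sum_{l=2}^LX_lX_{l-1}\Big)\prod_ik_{\epsilon_0}(u_i^1,u_i'^1)\,k_{\epsilon_0}(u_i^L,u_i'^L).$$
Taking $u=u'$ gives $\log B=O(N(\epsilon+\epsilon_0))=O(N^{\alpha_L})$.

For signs $s,s'$, expanding (5) gives $k_{\epsilon_0}(s,s')=A_0(1+\beta ss')$, where $\log A_0=O(\epsilon_0^4)$ and $\beta=O(\epsilon_0)$. In all three cases $A_0^{2N}=O(1)$.

Average over independent $u,u'$, treating the factors $1+\beta ss'$ as a change of measure. Under the new measure the $X_l$ are independent. The variables $X_1$ and $X_L$ have mean $\beta\sqrt N$, and the others are centered. By Hoeffding's lemma, each $\tilde X_l=X_l-\mathbb EX_l$ is 1-sub-Gaussian.

Expand $\epsilon\sum_lX_lX_{l-1}$ in the $\tilde X_l$. A constant term occurs only for $L=2$, where it is $\epsilon\beta^2N=O(1)$. The linear coefficients are $O(\epsilon\beta\sqrt N)=O(1)$. For large $N$, the quadratic part is at most $\frac14\sum_l\tilde X_l^2$. Therefore
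$$\int q_\rho^2/p=O(1).$$
It follows that $\mathrm{KL}(q_\rho,p)$ is bounded. By Cauchy–Schwarz, so are all moments of $f$ under $q_\rho$.

**The mean.** At $x=\pm e_1$, let $m_l=u^l\cdot h^l(x)/N$ and $c_l=\Phi_y(0,\kappa_l)>0$. Chebyshev's inequality gives
$$m_1=\pm(c_1+o(1))\sqrt{\epsilon_0}+O_P(N^{-1/2}).$$
Given the lower layers and their signs, $z_i^l=\sqrt\epsilon\,u_i^lm_{l-1}+\sqrt{\hat v^l}\,\eta_i$. By transfer, $\hat v^l\to\kappa_l$. Hence, inductively,
$$m_l=(c_l+o_P(1))\sqrt\epsilon\,m_{l-1}+O_P(N^{-1/2}).$$
The output is $\sqrt{\epsilon_0N}\,m_L$ plus a term that converges to a centered Gaussian. The number $\epsilon_0\epsilon^{(L-1)/2}\sqrt N$ is a positive constant. By uniform integrability, $\mathbb E_{q_\rho}f(\pm e_1)\to\pm\mu_*$ for some $\mu_*>0$.

**The dataset.** Give $\pm e_1$ the labels $\pm t$, with $t>0$ and $\nu=1$. Then
$$\mathcal L(q)=\mathrm{KL}(q,p)+\tfrac12\mathbb E_q|F|^2-t\,\mathbb E_q[f(e_1)-f(-e_1)]+t^2.$$
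If $\log K\ge CN^{\alpha_L}$ with $C$ large, Lemma 7 gives
$$\inf_{\mathcal Q_K}\mathcal L\le C_0-2\mu_*t+t^2+o(1),$$
where $C_0>0$ does not depend on $t$. Every near-optimal sequence therefore has expected contrast at least $2\mu_*-C_0/t-o(1)$. Choose $t=C_0/\mu_*$. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Tightness follows by transfer. Lemma 6 with $\psi=\phi$ shows that $Y=\mathbb E[f|\mathcal F]$ is tight. It also shows that $f-Y$ converges to $\mathrm{GP}(0,\Gamma^\circ)$, asymptotically independently of $Y$. This proves the first assertion.

In regression, suppose that $\mathrm{KL}(q_N,\pi)\to0$ along a subsequence. This subsequence is admissible, since $Z\ge\exp(-\mathbb E_p\ell)$ is bounded below. Put
$$F^\circ=f(x_1)-\bar\phi(x_1)N^{-1/2}\sum_ia_i.$$
The subtracted term is $\mathcal F$-measurable. So every limit of $F^\circ$ under $q_N$ has variance at least $\Gamma^\circ(x_1,x_1)$, which is positive because $\phi$ is nonconstant.

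Under $p$, the pair $(F^\circ,F)$ has a Gaussian limit in which
$$\operatorname{Var}(F^\circ)=\operatorname{Cov}(F^\circ,F_1)=\Gamma^\circ(x_1,x_1).$$
Since $e^{-\ell}$ is bounded and continuous, the limit under $\pi$ is obtained by conditioning this Gaussian on a noisy observation of $F$. The conditioning strictly reduces the variance of $F^\circ$. But Pinsker's inequality forces the limits under $q_N$ and $\pi$ to agree, a contradiction.

**Part (b).** Fix $\tau\in(0,1)$. Draw $\theta'\sim\pi$ and use the component $\mathcal N(\tau\theta',(1-\tau^2)I)$. This kernel preserves $p$, so $\mathrm{KL}(q_\rho,p)\le\mathrm{KL}(\pi,p)$. Since $\pi\le p/Z$, (A2) and (3) give
$$\mathbb E_{q_\rho}\ell\le\mathbb E_\pi\ell+C\sqrt{1-\tau}.$$
By (5), $B\le Z^{-1}(1-\tau^2)^{-P}$, so $B/K\to0$. Lemma 7 yields
$$\limsup_N\inf_{q\in\mathcal Q_K}\mathrm{KL}(q,\pi)\le C\sqrt{1-\tau}.$$
Let $\tau\to1$. ∎

## Appendix D: Proof of Theorem 3

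### A lower bound on the objective

Let $p^*\propto p\,e^{\mathbf r\cdot F}$. Since $\phi$ is bounded, integrating out $a$ shows that $\log\mathbb E_pe^{\mathbf r\cdot F}\to\frac12\mathbf r^\top\mathbf\Gamma\mathbf r$. Substituting $\mathbf t=\mathbf\Gamma\mathbf r+\nu\mathbf r$ in (1) gives
$$\mathcal L(q)=\mathrm{KL}(q,p^*)+\frac1{2\nu}\mathbb E_q|F-\mathbf\Gamma\mathbf r|^2+\frac{\mathbf t\cdot\mathbf r}2+o(1).$$
Here $\Gamma^\circ=\Gamma$. By Theorem 2(a) and Fatou's lemma, every admissible sequence with $\log K=o(N^2)$ satisfies
$$\mathcal L(q_N)\ge J+\mathrm{KL}(q_N,p^*)-o(1). \tag{9}$$

If $\mathcal L(q_N)\to J$, the total variation distance between $q_N$ and $p^*$ therefore tends to zero. Exponential tilting of a Gaussian limit (Le Cam's third lemma) then gives the following.

> **(T)** If $(F,T)$ has a centered Gaussian limit under $p$, then $T$ has a Gaussian limit under $q_N$. The covariance is unchanged, and the mean is the limiting prior covariance of $T$ with $\mathbf r\cdot F$.

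Taking $T$ to be values of $f$ gives the limit $\mathrm{GP}(m^*,\Gamma)$. For part (a), it remains to construct mixtures with $\mathcal L\le J+o(1)$.

Below, $U$ denotes the Ornstein–Uhlenbeck operator $U\chi(w)=\mathbb E\chi(\tau w+\sqrt{1-\tau^2}\,\xi)$ in the relevant variables.

### Part (a) for general depth

Fix $\tau\in(0,1)$, which will be small. Write $W=(W^1,\dots,W^L)$ and $\omega^*(W)=\sum_jr_jh^L(x_j)\in\mathbb R^N$. Since $\phi$ is bounded and Lipschitz, the Jacobian satisfies
$$\|\nabla\omega^*\|_{\rm op}\le C\prod_{l\ge2}\big(1+\|W^l\|_{\rm op}/\sqrt N\big).$$
The right side has bounded moments under $p$. The Hermite components $\omega_k^*$ of degree $k$ therefore satisfy
$$\sum_kk\,\mathbb E|\omega_k^*|^2=\mathbb E\|\nabla\omega^*\|_F^2\le CN.$$

Define $\omega=\sum_{j<n_0}(I-U)^j\omega^*$ and $\bar\omega=U\omega=\omega^*-(I-U)^{n_0}\omega^*$. Given $\delta\in(0,1)$, choose $n_0$, independently of $N$, so large that
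$$\frac1N\mathbb E|\bar\omega-\omega^*|^2\le C\sup_{k\ge1}\frac{(1-\tau^k)^{2n_0}}k\le\delta^2.$$
The function $\omega$ is a fixed finite combination of the $U^j\omega^*$. So its coordinates are bounded and $\mathbb E\|\nabla\omega\|_{\rm op}^4=O(1)$.

Let $\rho$ draw $W'$ from the prior, and use the component
$$W\sim\mathcal N(\tau W',(1-\tau^2)I),\qquad a\sim\mathcal N(\omega(W')/\sqrt N,I).$$
Under $q_\rho$, the weights $W$ follow the prior and $\mathbb E[\omega(W')|W]=\bar\omega(W)$. Let $\bar q$ be the law in which $W$ follows the prior and $a|W\sim\mathcal N(\bar\omega(W)/\sqrt N,I)$. Then
$$\int q_\rho^2/\bar q=\mathbb E\exp(\tilde\omega\cdot\tilde\omega'/N),$$
where $\tilde\omega,\tilde\omega'$ are conditionally independent copies of $\omega(W')-\bar\omega(W)$ given $W$.

The exponent is bounded. The Gaussian Poincaré inequality also gives
$$\mathbb E(\tilde\omega\cdot\tilde\omega')^2=\mathbb E\|\operatorname{Cov}(\omega(W')|W)\|_F^2\le N\,\mathbb E\|\nabla\omega\|_{\rm op}^4=O(N).$$
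Thus $\chi^2(q_\rho,\bar q)\to0$. Since $\log(\bar q/p)+\ell$ is bounded in $L^2(\bar q)$, we get $\mathcal L(q_\rho)=\mathcal L(\bar q)+o(1)$. Explicitly,
$$\mathcal L(\bar q)=\mathbb E\bigg[\frac{|\bar\omega|^2}{2N}+\frac1{2\nu}\sum_j\Big\{\Big(\frac{\bar\omega\cdot h^L(x_j)}N-t_j\Big)^2+\frac{|h^L(x_j)|^2}N\Big\}\bigg].$$
With $\omega^*$ in place of $\bar\omega$, this tends to $J$. Hence $\mathcal L(q_\rho)\le J+O(\delta)+o(1)$.

By (5), $\log B\le-P\log(1-\tau^2)+O(1)$. Both $\tau$ and $\delta$ can be arbitrarily small. Lemma 7 therefore gives $\limsup_N\inf_{\mathcal Q_K}\mathcal L\le J$ whenever $\log K\ge\varepsilon N^2$ for a fixed $\varepsilon>0$. Letting $\varepsilon$ tend to zero slowly enough produces $s_N$.

### Part (a) for two hidden layers

Now take $\tau$ close to one. A second-layer unit has parameters $\vartheta=(a,w)\in\mathbb R^{N+1}$, whose prior we denote by $\gamma$. For a first-layer matrix $V$, define
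$$\chi_V^*(a,w)=a\sum_jr_j\,\phi\big(w\cdot\phi(Vx_j)/\sqrt N\big).$$
Let $\chi_V$ be the same function with $a$ clipped to $[-a_0,a_0]$. It has $\gamma$-mean zero and is bounded in absolute value by a constant $D>0$.

Generate a component as follows:

1. Draw $V$ from the prior and give $W^1$ the law $\mathcal N(\tau V,(1-\tau^2)I)$.
2. Select each second-layer unit independently with probability $D/\sqrt N$. Unselected units keep the law $\gamma$.
3. For each selected unit, draw $\vartheta'\sim(1+\chi_V/D)\gamma$ and give the unit the law $\mathcal N(\tau\vartheta',(1-\tau^2)I)$.

Given $(V,W^1)$, the units are i.i.d. with density $1+N^{-1/2}U\chi_V$ relative to $\gamma$. By (3) and Jensen's inequality, for any $\delta\in(0,1)$ we can choose $\tau$ and $a_0$ so that
$$\mathbb E\|U\chi_V-\chi_{W^1}^*\|_{L^2(\gamma)}^2\le\delta^2\qquad\text{for all }N.$$
Data processing and a second-order expansion give
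$$\mathrm{KL}(q_\rho,p)\le\tfrac12\mathbb E\|U\chi_V\|_{L^2(\gamma)}^2+o(1)\le\tfrac12\mathbf r^\top\mathbf\Gamma\mathbf r+O(\delta)+o(1).$$
The conditional mean of $F_j$ is $\int(U\chi_V)\,a\phi(z^2(x_j))\,d\gamma$. In $L^2$, this is within $O(\delta)+o(1)$ of $(\mathbf\Gamma\mathbf r)_j$. The conditional variance of $F_j$ is bounded and tends to $\mathbf\Gamma_{jj}$. Hence $\mathcal L(q_\rho)\le J+O(\delta)+o(1)$.

Let $\rho'$ be $\rho$ conditioned on selecting at most $2D\sqrt N$ units. The excluded event has probability at most $e^{-c\sqrt N}$. Thus $q_{\rho'}\le(1+o(1))q_\rho$, and the two laws are within $e^{-c\sqrt N}$ in total variation. Since $|\log(q_\rho/p)|\le2D\sqrt N$ for large $N$ and $\ell\ge0$, it follows that $\mathcal L(q_{\rho'})\le\mathcal L(q_\rho)+o(1)$.

For $\rho'$, formula (5) gives
$$B\le(1-\tau^2)^{-Nd}\big(2(1-\tau^2)^{-(N+1)}\big)^{2D\sqrt N}=e^{O(N^{3/2})}.$$
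Apply Lemma 7 and let $\delta\to0$. This completes part (a).

### Part (b)

Suppose the claim fails. By (9), there is a subsequence of mixtures with $R=o(N^{3/2})$ and $\mathcal L(q_N)\to J$. So (T) holds. Fix a training input $x_j$, and use Lemma 5 with $W=W^L$, $h=h^{L-1}(x_j)$ and $w_i=1$. Write $\kappa=\kappa_L(x_j)$. Then
$$\sum_i(v_i-\kappa)^2=O_P(1+R/N)=o_P(\sqrt N). \tag{10}$$

**Step 1: the variances cannot offset a signal.** The statistic
$$T'=\frac1N\sum_{i,k}h_k^2(W_{ik}^2-1)$$
is $O_P(1)$ under $p$, and hence under $q_N$. Given $\mathcal F$, it has variance $O_P(1)$ and mean
$$\sum_i(v_i-\hat v)+\frac1N\sum_{i,k}h_k^2M_{ik}^2.$$
The last term is $O_P(R/N)$ because $\phi$ is bounded. Therefore $\sum_i(v_i-\hat v)=o_P(\sqrt N)$.

**Step 2: the signal vanishes.** Inserting this in (4) gives $|y|^2=O_P(\sqrt N)$. Using (10) as well,
$$T=\frac{|y|^2}{\sqrt N}+\frac\kappa{\sqrt N}\sum_i(\eta_i^2-1)+o_P(1).$$
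The second term is independent of $y$ and converges to $\mathcal N(0,2\kappa^2)$.

Under $p$, the statistic $T$ also converges to $\mathcal N(0,2\kappa^2)$. It is asymptotically independent of $F$, because given the hidden weights, $F$ is centered Gaussian with covariance tending to $\mathbf\Gamma$. By (T), it has the same limit under $q_N$. Comparing characteristic functions gives $|y|^2=o_P(\sqrt N)$.

**Step 3: contradiction.** Let $c_j=\Phi_y(0,\kappa)$ and $\psi_j(z)=\phi(z)-c_jz$. Put
$$S_j=N^{-1/2}\sum_i\operatorname{sign}(a_i)\,\psi_j(z_i^L(x_j)).$$
Since $\phi$ is odd, $\Phi(0,v)=0$. Consequently,
$$|\Phi(y,v)-c_jy|\le C(y^2+|y||v-\kappa|).$$
For $v\ge\kappa/2$ this follows from the derivative bounds. For $v<\kappa/2$ it holds because the left side is at most $2|y|$.

Step 2 and (10) now give $\mathbb E[S_j|\mathcal F]=o_P(1)$. By Lemma 6, $S_j$ has a centered Gaussian limit.

Write $g_k=g^L(x_k)$ and $H=\sum_kr_k\phi(g_k)$. Under $p$, the pair $(F,S_j)$ is a normalized sum of conditionally i.i.d. centered terms and has a Gaussian limit. By (T), the limiting mean of $S_j$ under $q_N$ is $\mathbb E|\eta|\cdot\mathbb E[\psi_j(g_j)H]$. This must vanish for every $j$.

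Set $\Psi=\sum_jr_j\psi_j(g_j)$, so that $\mathbb E[\Psi H]=0$. Gaussian integration by parts shows that $\Psi$ is orthogonal to every linear function of $(g_k)$, and $H-\Psi$ is such a function. Thus $\mathbb E\Psi^2=0$. So $H$ is almost surely linear in a Gaussian vector. Since $H$ is bounded, it is zero. This gives $\mathbf r^\top\mathbf\Gamma\mathbf r=\mathbb EH^2=0$, contradicting $\mathbf\Gamma\mathbf r\ne0$. ∎
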